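\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Monotone infinite-depth networks\\ compute polynomial space without loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone operator equilibrium networks come with two guarantees: their solvers converge, and their equilibrium is unique. We determine what the model can do when only the first is kept, so that the output is the actual limit of an infinitely deep, weight-tied ReLU network with a nonexpansive layer. We prove that such networks of polynomial size approximate exactly those 1-Lipschitz maps that are computable in polynomial space, with no loss in the Lipschitz constant. With uniqueness they are confined to polynomial time. We then find the exact threshold at which the limit can be predicted. If the initial state is at distance $D$ from the set of equilibria, then the nearest equilibrium is within $D$ of the limit and can be found efficiently. Coming within $(1-\eps)D$ in polynomial time, for any fixed $\eps>0$, would imply $\PT=\PS$. The skew-symmetric part of the weights is responsible: for symmetric weights, accuracy $\eps D$ is attainable in polynomial time. Both main results come from one construction, in which oscillators with widely separated frequencies evaluate an interactive proof while dissipating almost none of the signal that drives them.
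\end{abstract}

\section{Introduction}

Equilibrium models replace an infinitely deep, weight-tied network by a fixed point of its layer \cite{bai}. Winston and Kolter \cite{wk} put this replacement on firm ground with the monotone operator equilibrium network (monDEQ), whose hidden weights have the form
\begin{equation}\label{eq:param}
W=(1-m)I-A^TA+B-B^T,\qquad m>0.
\end{equation}
This one constraint gives two guarantees. Operator splitting methods converge, and the point to which they converge is unique.

It is less clear what the guarantees cost \cite{anil22,liu}. The equilibrium of a ReLU monDEQ solves a convex quadratic program, so infinite depth yields nothing beyond polynomial time. Is this the price of stability or of uniqueness? The two come apart at $m=0$, where a network can still converge from every initial state but has a polyhedron of equilibria to choose from. There are good reasons to expect little from such a network. It never amplifies a difference between two states, so it cannot restore a weakened signal as a logic gate does. With a linear activation it just moves to the nearest equilibrium, which is also what a monDEQ returns as $m\to0$.

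In this paper, we show that the whole cost lies in uniqueness. Stable infinite-depth ReLU networks of polynomial size approximate every 1-Lipschitz map that is computable in polynomial space, and no other map (Theorem~\ref{thm:univ}). They can also solve $\PS$-complete problems without wasting signal, turning a unit vector into a nearly one-hot encoding of the answer (Theorem~\ref{thm:lossless}). This gives an optimal inapproximability theorem: unless $\PT=\PS$, no efficient method improves on the worst-case error of the nearest equilibrium, as a prediction of the limit, by any constant factor (Theorem~\ref{thm:threshold}). The hardness disappears when $B=0$. At this scale, monotone dynamics are therefore much harder to predict than convex gradient descent.

Finally, the construction shows what the term $B-B^T$ contributes. It supplies oscillators. Coupled through a single linear inequality, these oscillators settle on a betting strategy for a game against chance, and the rest of the network then feels the value of the game as a convex potential (Theorem~\ref{thm:sim}). Interactive proofs encode arbitrary polynomial-space computations in such values.

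\section{Related work}

\paragraph{Expressive power of implicit models}
Revay et al.\ \cite{revay} extend \eqref{eq:param} to prescribed Lipschitz bounds. Anil et al.\ \cite{anil22} study experimentally whether the limit of a trained network depends on its initial state. Liu et al.\ \cite{liu} characterize the fixed-point maps of regular contractive operators as the locally Lipschitz maps. Their operators range over a function space, so network size does not enter.

\paragraph{Universality of 1-Lipschitz networks}
Density among scalar 1-Lipschitz functions was shown in \cite{anil19,murari25}, and the vector-valued Euclidean case was settled recently \cite{goujon,murari26}. These are the closest predecessors of Theorem~\ref{thm:univ}. They use a separate weight matrix for each layer. We use one matrix, and identify the maps for which its size can be polynomial in the dimension and in the number of digits of accuracy.

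\paragraph{Complexity of iterative methods}
Predicting an algorithm can be harder than the problem it solves. $\PS$-hardness is known for Lemke--Howson \cite{gps}, the simplex method \cite{fs} and, closest to our setting, online gradient descent \cite{crw}. These methods have discontinuous updates. For nonexpansive maps, Neumann \cite{neumann} studies the computability of fixed points, and in affine problems the limit is known to be the nearest solution \cite{bc,moursi}. We are not aware of earlier work that determines how well the limit of a nonexpansive iteration can be approximated on the scale of its own trajectory.

\paragraph{Ideas used in the proofs}
We rely on $\mathsf{IP}=\PS$ \cite{lfkn,shamir} and on its locally checkable form due to Condon, Feigenbaum, Lund and Shor \cite{cfls}. Lemma~\ref{lem:hedge} is an instance of martingale duality in stochastic control \cite{rogers,bss}. Separating time scales is the classical method of averaging \cite{svm}, and our flow can be read as a passive circuit, as in \cite{chaffey,boyd}. Section~\ref{sec:univ} combines the continuous contraction used in \cite{bezdek} with the convex envelope behind the explicit Kirszbraun formula \cite{azagra}. The argument for symmetric weights is a discrete form of the error analysis in \cite{nsv}.

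\section{A game-theoretic view of infinite-depth networks}

This section states the results and the simulation theorem behind them. Section~\ref{sec:examples} derives Theorems~\ref{thm:univ} and~\ref{thm:lossless} from the simulation theorem. Appendix~\ref{apx:facts} lists the published facts (F1)--(F6) that we use, and the remaining proofs are in Appendices~\ref{apx:sim} and~\ref{apx:proofs}.

\subsection{Preliminaries}

\paragraph{Stable networks}
Norms are Euclidean or spectral, and the size of rational data is its bit length. We consider the iteration
\begin{equation}\label{eq:iter}
z^{k+1}=[Wz^k+b]_+ .
\end{equation}
A rational pair $(W,b)$ is a \emph{stable network} if $\|2W-I\|\le1$ and \eqref{eq:iter} has at least one fixed point, or equilibrium. In that case $\|W\|\le1$, so $I-W$ is monotone and $W$ has the form \eqref{eq:param} with $m=0$. By (F1) the iterates converge to an equilibrium $z^\infty$, their distance to each equilibrium is nonincreasing, and the map $z^0\mapsto z^\infty$ is 1-Lipschitz. We write $D$ for the distance from $z^0$ to the set of equilibria.

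\begin{proposition}\label{prop:upper}
Let a stable network and $z^0$ have total size $s$, and let $0<\eps\le1$. Then $\|z^k-z^\infty\|\le\eps D$ for all $k\ge2^{\poly(s)}/\eps^2$, and $z^\infty$ can be computed to within $\eps$ in space $\poly(s,\log(1/\eps))$.
\end{proposition}

\paragraph{Games against chance}
A \emph{game} has $p$ moves $\sigma_1,\dots,\sigma_p\in\{\pm1\}$, made in order. Those with index in a set $\cN$ are fair coin tosses. The others are made by a prover who sees all earlier moves. For a payoff $\Phi:\{\pm1\}^p\to\R$, the value $\val(\Phi)$ is the largest expected payoff that the prover can obtain.

\subsection{What stable networks compute}

Let $f_d$, $d\ge1$, be maps from the unit ball of $\R^d$ to the unit ball of $\R^{d'}$, where $d'$ is a polynomial in $d$. The family is \emph{computable in polynomial space} if, for rational $x$, the value $f_d(x)$ can be computed to within $\eps$ in space polynomial in the size of $x$ and in $\log(1/\eps)$. A stable network with offset $\bar z$ \emph{$\eps$-approximates} $f_d$ if the following holds for every $x$ in the ball: when $z^0=\bar z+(x,0)$, a designated block of $d'$ coordinates of $z^\infty-\bar z$ is within $\eps$ of $f_d(x)$. Neither the input nor the output is rescaled.

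\begin{theorem}\label{thm:univ}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every $f_d$ is 1-Lipschitz, and the family is computable in polynomial space.
\item[(b)] A stable network and offset that $\eps$-approximate $f_d$ can be constructed in time $\poly(d,\log(1/\eps))$.
\end{enumerate}
\end{theorem}

Thus the simplest Lipschitz certificate, $\|W\|\le1$, excludes no 1-Lipschitz map that is computable in polynomial space. In contrast, a monotone ReLU network with a unique equilibrium can be evaluated in polynomial time by (F3).

\subsection{Predicting the selected equilibrium}

Multiplying $b$ and $z^0$ by a positive number multiplies the trajectory by that number. An absolute error therefore says little, since an exponentially faint signal can be rescaled to any size. The natural unit of error is $D$. The networks of Theorem~\ref{thm:univ} are driven by auxiliary units that make $D$ very large. The next theorem does without them. Here $e_i$ is the $i$th coordinate vector.

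\begin{theorem}\label{thm:lossless}
Fix $\eps>0$, $r\ge2$, and a function $f:\{0,1\}^*\to\{1,\dots,r\}$ computable in polynomial space. From $x$ one can compute in polynomial time a stable network and vectors $z^0,\bar z$ such that $\bar z$ is within $\eps$ of an equilibrium,
\[
\|z^0-\bar z\|=1,\qquad\text{and}\qquad \|z^\infty-\bar z-e_{f(x)}\|\le\eps .
\]
\end{theorem}

Almost all of the initial displacement ends up in the one unit that names the answer. This determines how well the limit can be predicted.

\begin{theorem}\label{thm:threshold}
Consider the problem of approximating $z^\infty$, given a stable network and $z^0$.
\begin{enumerate}
\item[(a)] The equilibrium nearest to $z^0$ can be computed in polynomial time, and is within $D$ of $z^\infty$.
\item[(b)] If for some fixed $\eps>0$ a polynomial-time algorithm always returns a point within $(1-\eps)D$ of $z^\infty$, then $\PT=\PS$.
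\item[(c)] If $W$ is symmetric, a point within $\eps D$ of $z^\infty$ can be computed in time polynomial in the size and in $1/\eps$.
\end{enumerate}
\end{theorem}

By Tikhonov regularization \cite{bc}, the point in (a) is the limit as $m\to0$ of the monDEQ with weights $W-mI$ and bias $b+mz^0$. That monDEQ is thus a worst-case optimal efficient substitute for the infinite-depth network, although its error can be almost as large as $D$.

\subsection{Game values as potentials}\label{sec:sim}

A \emph{game system} on $\R^n$ consists of a game and the following rational data.
\begin{itemize}
\item A label $S_l\subseteq\{1,\dots,p\}$, of size at most a fixed constant, for each coordinate $l$. Coordinates with empty label are \emph{static}.
\item Functions $\psi_1,\dots,\psi_r:\R^n\to\R$, each given as a sum of maxima of affine functions.
\item An affine \emph{load} $\lambda(\zeta)=E\zeta+\lambda_0\in\R^r$ that depends only on the static coordinates.
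\item A diagonal matrix $\Gamma$, equal to $0$ on the static coordinates and to some $\gamma\ge0$ on the others.
\end{itemize}
For $u\in[-1,1]^p$ and $\zeta\in\R^n$, define
\[
(u\circ\zeta)_l=\zeta_l\prod_{j\in S_l}u_j,\qquad
V_i(\zeta)=\val\big(\sigma\mapsto\psi_i(\sigma\circ\zeta)\big),\qquad V_i^+=\max\{V_i,0\}.
\]
Each $V_i$ is a maximum of averages of convex functions. It is therefore convex, and it is Lipschitz with the same constant as $\psi_i$. Evaluating it may require solving an exponentially large game. We will nevertheless build a small network that imitates the dynamics
\begin{equation}\label{eq:slow}
\dot\zeta\in-\Gamma\zeta+E^TV^+(\zeta)-\textstyle\sum_i\lambda_i(\zeta)\,\partial V_i^+(\zeta).
\end{equation}

We only need approximate solutions of \eqref{eq:slow}. Fix $R\ge1$ and $0<\eps\le1/10$. A \emph{rest point} is a vector $\zeta^\circ$ supported on the static coordinates, with $\|\zeta^\circ\|\le R$, $\lambda(\zeta^\circ)\ge0$ and $\psi_i(\zeta^\circ)\le0$ for all $i$. A \emph{guide} to $\zeta^\circ$ is an $R$-Lipschitz path $\hat\zeta:[0,T]\to\R^n$ with
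\[
T\le R,\qquad \|\hat\zeta(t)\|\le R,\qquad \lambda(\hat\zeta(t))\ge0,\qquad \|\hat\zeta(T)-\zeta^\circ\|\le\eps,
\]
such that for almost every $t$, and all $\zeta$ within distance $1$ of $\hat\zeta=\hat\zeta(t)$,
\begin{equation}\label{eq:guide}
\ip{\hat\zeta'+\Gamma\hat\zeta-E^TV^+(\hat\zeta)}{\zeta-\hat\zeta}
+\ip{\lambda(\hat\zeta)}{V^+(\zeta)-V^+(\hat\zeta)}\ \ge\ -\delta(t),
\end{equation}
where $\delta\ge0$ and $\int_0^T\delta\le\eps^2/2$.

\begin{theorem}\label{thm:sim}
From a game system and rational $R,\eps$ one can compute, in time polynomial in their size, rational $W,b,\bar z$ with $\|2W-I\|\le1$ and the following properties. Write $\iota(\zeta)=\bar z+(\zeta,0)$.
\begin{enumerate}
\item[(a)] For every rest point $\zeta^\circ$, there is an equilibrium within $\eps$ of $\iota(\zeta^\circ)$.
\item[(b)] If $\hat\zeta$ is a guide to $\zeta^\circ$ and $z^0=\iota(\hat\zeta(0))$, then $\|z^\infty-\iota(\zeta^\circ)\|\le3\eps$.
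\end{enumerate}
The bound in (b) also holds for all sufficiently late iterates of forward-backward and Peaceman-Rachford splitting, started at $z^0$ with any step size $\alpha\in(0,1]$.
\end{theorem}

The last sentence carries Theorems~\ref{thm:lossless} and~\ref{thm:threshold}(b) over to the two solvers of \cite{wk}. The proof of Theorem~\ref{thm:sim} also gives them for the extragradient method on linear programs (Appendix~\ref{apx:compile}).

The idea is as follows. Move $j$ is represented by the phase of a rotation with frequency $\omega_j$, where $\omega_1\ll\dots\ll\omega_p$, so that time sweeps through the game tree. Each coin toss $j$ also has an oscillator at frequency $\omega_j$, whose amplitude acts as a bet on the toss. The constraint is that an initial capital plus the winnings must always cover the payoff. The oscillator's inertia lets its amplitude react to the earlier, slower moves but not to the toss itself. The least capital that suffices under this restriction is the value of the game.

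\section{Two networks built from games}\label{sec:examples}

\subsection{Lossless networks: proof of Theorem~\ref{thm:lossless}}\label{sec:lossless}

It suffices to obtain error $3\eps$ for rational $\eps\le1/10$. Put $\delta=\eps^2/(4r)$. For each $i$, (F5) gives a game and a list of tests for the statement $f(x)=i$. If two games are played in succession and their nonnegative payoffs are multiplied, their values multiply. Also, a product of pass fractions is the pass fraction of the list of all conjunctions. A constant number of repetitions therefore brings the value down to at most $\delta$ when the statement is false.

Play these $r$ games in succession. A \emph{joint test} $\tau$ consists of one test from each game. By adding dummy moves and repeating tests, we may assume that every joint test reads exactly $q$ moves, for an even constant $q$, and that the number $Q$ of joint tests is a square. Let $A_{\tau,i}$ be the set of assignments to the moves read by $\tau$ that pass its $i$th component. The payoff
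\[
\Phi_i(\sigma)=\text{fraction of joint tests $\tau$ with }\sigma|_\tau\in A_{\tau,i}
\]
has value $1$ for $i=i^\star:=f(x)$, and value at most $\delta$ for the other $i$.

The state is $\zeta=(y,\xi)$, where $y\in\R^r$ is static. The vector $\xi$ has a coordinate $\xi_{\tau,S}$, with label $S$, for each $\tau$ and each subset $S$ of the moves that $\tau$ reads. Take $\gamma=0$, $\lambda(\zeta)=y$, and
\[
\psi_i(\xi)=Q^{-1/2}\sum_\tau\max\Big\{0,\ \max_{a\in A_{\tau,i}}2^{-q/2}\sum_S\xi_{\tau,S}\prod_{j\in S}a_j\Big\}.
\]
Then $V_i^+=V_i$, and $V_i$ is positively homogeneous. Let $\xi^0$ be the unit vector with all entries $Q^{-1/2}2^{-q/2}$. The sum $2^{-q}\sum_S\prod_{j\in S}\sigma_ja_j$ is $1$ if $a=\sigma|_\tau$ and $0$ otherwise, so $\psi_i(\sigma\circ\xi^0)=\Phi_i(\sigma)$. For $i^\star$, the prover has a strategy that passes every test in every play. On those plays we may take $a=\sigma|_\tau$ in each maximum. Hence
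\begin{equation}\label{eq:aligned}
V_{i^\star}(\xi^0)=1,\qquad V_i(\xi^0)\le\delta\ \ (i\ne i^\star),\qquad
V_{i^\star}(\xi)\ge\ip{\xi}{\xi^0}\ \text{ for all }\xi .
\end{equation}

Take $R=2$. Both $0$ and $(e_{i^\star},0)$ are rest points. Consider the quarter circle
\[
\hat\zeta(t)=(\sin t\;e_{i^\star},\ \cos t\;\xi^0),\qquad 0\le t\le\pi/2 .
\]
The left side of \eqref{eq:guide} equals
\[
\cos t\,\ip{e_{i^\star}-V(\xi^0)}{y-\sin t\;e_{i^\star}}+\sin t\,\big(V_{i^\star}(\xi)-\ip{\xi}{\xi^0}\big),
\]
which is at least $-\delta\sqrt r$ by \eqref{eq:aligned}. So $\hat\zeta$ is a guide to $(e_{i^\star},0)$. Theorem~\ref{thm:sim}, with $z^0=\iota(0,\xi^0)$ and $\bar z=\iota(0)$, completes the proof. \qed

\subsection{Universal networks: proof of Theorem~\ref{thm:univ}}\label{sec:univ}

If (b) holds, each $f_d$ is a uniform limit of 1-Lipschitz maps, and Proposition~\ref{prop:upper} computes it in polynomial space. Now assume (a), and write $f=f_d$. Again it suffices to obtain error $3\eps$ for rational $\eps\le1/10$. Let $L=\lceil32/\eps^2\rceil$.

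\paragraph{A convex potential that turns $x$ into $f(x)$}
The static coordinates are $\chi=(a,y,\tau)\in\R^d\times\R^{d'}\times\R$. We want them to follow
\[
\chi_x(t)=(\cos t\;x,\ \sin t\;f(x),\ L^2t),\qquad0\le t\le\pi/2 .
\]
Put $h(t)=L^4(\pi/2-t)+L(\pi/2-t)^2$, and define the affine functions
\begin{align*}
Q_{x,t}(a,y)&=\sin t\,\ip xa-\cos t\,\ip{f(x)}y-\tfrac12\sin t\cos t\,\big(\|x\|^2-\|f(x)\|^2\big),\\
\ell_{x,t}(\chi)&=Q_{x,t}(a,y)+h(t)+h'(t)\,(\tau/L^2-t).
\end{align*}
Let $\varphi$ be the supremum of $\ell_{x,t}$ over $\|x\|\le1$ and $t\in[0,\pi/2]$. Direct calculation gives
\begin{equation}\label{eq:plane}
\|\nabla\ell_{x,t}+\chi_x'(t)\|\le\pi/L,\qquad
\ell_{x,t}(\chi_x(t))\ge h(t)-\tfrac12\cos t\ge0,\qquad \ell_{x,\pi/2}(\chi_x(\pi/2))=0 .
\end{equation}
At the point $(a,y)=(\cos t\;x,\sin t\;f(x))$, the Lipschitz condition on $f$ gives
\[
Q_{x',t}-Q_{x,t}=\tfrac12\sin t\cos t\,\big(\|f(x)-f(x')\|^2-\|x-x'\|^2\big)\le0 .
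\]
At the same point, $Q_{x',t'}$ is 3-Lipschitz in $t'$. Since $h(t')+h'(t')(t-t')=h(t)-L(t-t')^2$, we obtain
\begin{equation}\label{eq:touch}
\varphi(\chi_x(t))\le\ell_{x,t}(\chi_x(t))+\max_{s\ge0}\,(3s-Ls^2)\le\ell_{x,t}(\chi_x(t))+3/L .
\end{equation}

\paragraph{The potential as a game value}
Let $R_0=3L^2$. The ball of radius $R_0$ contains all points within distance $1$ of the paths $\chi_x$. Take the functions $\ell_{x,t}-9/(2L)$ for $(x,t)$ in a sufficiently fine grid, and round their coefficients to numbers of the form $\sum_{e=0}^{2H}\pm2^{e-H}$, with $H=\poly(d,\log L)$. This gives a finite set $\cL$ of affine functions whose maximum $\tilde\varphi$ satisfies
\begin{equation}\label{eq:round}
\varphi-5/L\le\tilde\varphi\le\varphi-4/L\quad\text{on the ball of radius }R_0 .
\end{equation}
Membership in $\cL$ can be decided in polynomial space by running through the grid.

In the game, the prover first spells out the signs that describe an affine function $\ell$. Then follows the game (F4) for the statement $\ell\in\cL$. We add one coordinate $c_j$ with label $\{j\}$ for each move, and write $u=c/L_1$, with $L_1$ chosen below. Let $u_{l,e}$ be the entry for the move that carries digit $e$ of coefficient $l$, and put $\chi_0=1$ for the constant term. There is a single payoff function,
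\[
\psi(\chi,c)=\sum_{l,e}2^{e-H}\max\big\{\chi_l-R_0(1-u_{l,e}),\,-\chi_l-R_0(1+u_{l,e})\big\}
+K\sum_{\text{clauses}}\Big(\max_{\text{literals}}(\pm u_j)-1\Big).
\]
Let $\|\chi\|\le R_0$. If $u\in\{\pm1\}^p$, the first sum is $\ell(\chi)$, and the second term subtracts $2K$ for each violated clause. Naming a function outside $\cL$ therefore costs at least $K$ in expectation. Choose $K$ at least twice the largest value of $|\ell|$ on the ball, over all functions that can be spelled. Then
\begin{equation}\label{eq:ends}
V(\chi,L_1\mathbf 1)=\tilde\varphi(\chi),\qquad V(\chi,0)=\psi(\chi,0)\le0 .
\end{equation}
The Lipschitz constant of $\psi$ in $u$ does not depend on $L_1$. We can thus choose $L_1\ge1$, of polynomial size, such that
\begin{equation}\label{eq:robust}
|V(\chi,c)-\tilde\varphi(\chi)|\le1/L\quad\text{whenever }\|\chi\|\le R_0\text{ and }\|c-L_1\mathbf 1\|_\infty\le3 .
\end{equation}
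Set $\gamma=1/L_1$, $E=0$ and $\lambda_0=1$.

\paragraph{The guide}
Let $\hat\zeta(t)=(\chi_x(\min\{t,\pi/2\}),\,L_1e^{-\gamma t}\mathbf 1)$, and choose $T\ge2$ with $L_1e^{-\gamma T}\sqrt p\le\eps$. Both $T$ and a suitable $R$ can be taken of polynomial size and independent of $x$. By \eqref{eq:ends}, $\zeta^\circ=(\chi_x(\pi/2),0)$ is a rest point. We check \eqref{eq:guide}, noting that the $c$-part of $\hat\zeta'+\Gamma\hat\zeta$ vanishes.

Let $t<\pi/2$, and let $\zeta=(\chi,c)$ be within distance $1$ of $\hat\zeta$. By \eqref{eq:plane}, \eqref{eq:touch}, \eqref{eq:round} and \eqref{eq:robust},
\[
V^+(\zeta)\ge\ell_{x,t}(\chi)-6/L,\qquad V^+(\hat\zeta)\le\ell_{x,t}(\chi_x(t)).
\]
So the left side of \eqref{eq:guide} is at least $\ip{\chi_x'(t)+\nabla\ell_{x,t}}{\chi-\chi_x(t)}-6/L\ge-10/L$.

Let $t>\pi/2$. Then $\hat\zeta'+\Gamma\hat\zeta=0$. We have $\tilde\varphi(\chi_x(\pi/2))\le0$ by \eqref{eq:plane}--\eqref{eq:round}, so \eqref{eq:ends} and the convexity of $V$ give $V^+(\hat\zeta)=0$. Hence \eqref{eq:guide} holds with $\delta(t)=0$.

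Altogether $\int\delta\le16/L\le\eps^2/2$, and $\hat\zeta$ is a guide. It starts at $(x,0,0,L_1\mathbf 1)$, and the $y$-block of $\zeta^\circ$ is $f(x)$. The game system does not depend on $x$. Theorem~\ref{thm:sim} gives (b), once the constant $L_1\mathbf 1$ is absorbed into the offset. \qed

\section{Conclusion}

Two of the terms in \eqref{eq:param} have a precise computational meaning. The margin $m$ separates polynomial time from polynomial space. At $m=0$, the skew part separates limits that can be predicted to any fixed relative accuracy from limits for which the trivial prediction is optimal. These are worst-case statements. Our networks use weights with polynomially many bits, start from a nonzero state, and need exponentially many layers to converge. Superpolynomial depth is unavoidable unless $\PT=\PS$. We do not know whether the threshold in Theorem~\ref{thm:threshold} is the same for a fixed convolutional kernel, or for the initial state $z^0=0$.

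\appendix

\section{Results from the literature}\label{apx:facts}

\begin{enumerate}
\item[(F1)] \cite{bc} The layer $\mathcal T(z)=[Wz+b]_+$ of a stable network is a composition of two firmly nonexpansive maps. It is therefore nonexpansive, its iterates converge, and
$\|\mathcal Tz-z^\star\|^2\le\|z-z^\star\|^2-\frac12\|\mathcal Tz-z\|^2$ for every equilibrium $z^\star$.

\item[(F2)] \cite{brezis} Let $\cF$ be affine and monotone, let $\cP$ be a polyhedron with normal cone $N_\cP$, and let $w(0)\in\cP$. Then $w'+\cF(w)\in-N_\cP(w)$ has a unique Lipschitz solution on $[0,\infty)$, and $\|w'\|\le\|\cF(w(0))\|$ almost everywhere.

\item[(F3)] \cite{ktk,schrijver} Rational convex quadratic programs, and hence monotone linear complementarity problems, can be solved exactly in polynomial time. A finite optimal value of a linear program of size $s$ has size $\poly(s)$. The distance from a point to a nonempty polyhedron of size $s$ is at most $2^{\poly(s)}$ times the largest constraint violation (Hoffman's bound).

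\item[(F4)] \cite{lfkn,shamir} For each language in $\PS$ and each input length, one can construct in time polynomial in that length a game and a CNF formula in the input bits and the moves, with the following property. On inputs in the language, the prover can always satisfy the formula. On other inputs, it is violated with probability at least $1/2$ under every strategy. This is the public-coin protocol with perfect completeness, followed by prover moves that list the gate values of the verifier's circuit.

\item[(F5)] \cite{cfls} For each language in $\PS$ there are constants $q$ and $\delta_0<1$, and a polynomial-time map from inputs to a game and a list of tests, each a predicate of at most $q$ moves. With the fraction of tests passed as payoff, the value is $1$ on inputs in the language and at most $\delta_0$ on other inputs. This is the theorem $\PS=\mathsf{RPCD}(\log n,1)$, with one test for each random string of the verifier.

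\item[(F6)] A language is \emph{approximable} if, for some $j$, a polynomial-time algorithm maps any $j$ strings to a vector in $\{0,1\}^j$ that differs from their membership vector. Approximable languages are in $\mathsf{P/poly}$ \cite{abg}. If SAT is approximable, then $\PT=\mathsf{NP}$ \cite{bks,ogihara}. If $\PS\subseteq\mathsf{P/poly}$, then $\PS=\Sigma_2^p$ \cite{kl}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:sim}}\label{apx:sim}

We first build a monotone flow on a polyhedron that follows every guide, and then turn it into a network. Parameters $\eta,N,\kappa,h$ are chosen in that order. The letters $C,C_0$ denote positive numbers bounded by $2^{\poly}$, for a fixed polynomial in the size of the data of the theorem. The value of $C$ may change from line to line. It never depends on the guide, and until Appendix~\ref{apx:compile} it depends on none of the four parameters.

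\subsection{Hedging}

\begin{lemma}\label{lem:hedge}
There are functions $H_{ij}(\zeta,u_1,\dots,u_{j-1})$, for $i\le r$ and $j\in\cN$, that are $C$-Lipschitz and bounded by $C$ on $\{\|\zeta\|\le R,\ u\in[-1,1]^p\}$, and satisfy there
\[
\psi_i(u\circ\zeta)\le V_i(\zeta)+\sum_{j\in\cN}H_{ij}(\zeta,u_1,\dots,u_{j-1})\,u_j .
\]
\end{lemma}

\begin{proof}
Let $U_p=\psi_i(u\circ\zeta)$. Given $U_j(\zeta,u_1,\dots,u_j)$, let $U_j^{\pm}$ be its values at $u_j=\pm1$. Let $U_{j-1}$ be their average if $j\in\cN$, and their maximum otherwise. Then $U_0=V_i(\zeta)$. Every $U_j$ inherits the bound and the Lipschitz constant of $U_p$, as well as its convexity in each single $u_l$. By that convexity, $U_j\le U_{j-1}$ for $j\notin\cN$, and $U_j\le U_{j-1}+H_{ij}u_j$ for $j\in\cN$, where $H_{ij}=(U_j^+-U_j^-)/2$. Sum over $j$.
\end{proof}

\subsection{The flow}

Let $1/\eta$ be a power of $2$, and let $N\ge\max\{16,1/\eta\}$ be a power of $4$. Define frequencies, periods and masses by
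\[
\omega_j=N^{2j},\qquad P_j=2\pi/\omega_j,\qquad \mu_j=N^{1-2j}.
\]
The two relations that matter are
\begin{equation}\label{eq:scales}
\mu_j\,\omega_{j-1}=1/N,\qquad P_j/\mu_j=2\pi/N .
\end{equation}

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Replace coordinate $l$ of $\R^n$ by the block $(\R^2)^{\otimes S_l}$, which is one-dimensional if $l$ is static, and let $c$ range over the direct sum of these blocks. Let $\Pi c\in\R^n$ list the entry with index $(1,\dots,1)$ of each block, and let $\Gamma$ act on block $l$ as the scalar $\Gamma_{ll}$. Let $\Omega$ be the integer skew-symmetric matrix for which $e^{t\Omega}$ acts on block $l$ as $\bigotimes_{j\in S_l}e^{t\omega_jJ}$. Then
\begin{equation}\label{eq:dilate}
\Pi e^{t\Omega}\Pi^T\zeta=u(t)\circ\zeta,\qquad u_j(t)=\cos\omega_jt .
\end{equation}

The state is $w=(c,v,\beta,g,\rho)$. The coordinates of $c$ have mass $1$. The others are called \emph{light}. For each $i\le r$ they are:
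\begin{itemize}
\item a capital $v_i$, of mass $\mu_1$;
\item a bet $\beta_{ij}\in\R^2$ for each $j\in\cN$, of mass $\mu_j$;
\item a number $g_{il}$ for the $l$th maximum in $\psi_i$, of mass $\mu_{p+1}$;
\item a number $\rho_i$, of mass $\mu_{p+1}$, which balances the load at rest.
\end{itemize}
Let $\Lambda$ be the diagonal matrix of masses, and put $\|w\|_\Lambda^2=w^T\Lambda w$. The polyhedron $\cP$ is defined by
\begin{equation}\label{eq:poly}
\begin{gathered}
g_{il}\ge\ell(\Pi c)\quad\text{for each affine function $\ell$ in the $l$th maximum of $\psi_i$},\\
v_i+\sum_{j\in\cN}(\beta_{ij})_1\ge\sum_lg_{il},\qquad v_i\ge0,\qquad\rho_i\ge0,
\end{gathered}
\end{equation}
and by the requirement that all light coordinates lie in $[-C_0,C_0]$. Below we use three kinds of points that satisfy \eqref{eq:poly}: an interior point, the lift of a guide, and the lift of a rest point. Their light coordinates are bounded independently of $C_0$ and $N$, and we take $C_0$ to exceed these bounds by $1$.

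Define the affine map $\cF$ by
\[
\cF_c=(\Gamma-\Omega)c-\Pi^TE^Tv,\quad
\cF_v=\lambda(\Pi c)-\rho,\quad
\cF_{\beta_{ij}}=-\mu_j\omega_jJ\beta_{ij},\quad
\cF_g=0,\quad \cF_\rho=v .
\]
Its linear part is skew-symmetric apart from $\Gamma$, so $\cF$ is monotone. Apply (F2) in the coordinates $\Lambda^{1/2}w$. From any point of $\cP$ we obtain a Lipschitz path in $\cP$ such that, almost everywhere,
\begin{equation}\label{eq:flow}
\Lambda w'+\cF(w)=\nu(t),\qquad\ip{\nu(t)}{\tilde w-w(t)}\ge0\ \text{ for all }\tilde w\in\cP .
\end{equation}

Fix a guide $\hat\zeta$. Its \emph{lift} $\hat w(t)$ is given by
\[
\hat c=e^{t\Omega}\Pi^T\hat\zeta,\qquad\hat v=V^+(\hat\zeta),\qquad
\hat\beta_{ij}=H_{ij}(\hat\zeta,u_1,\dots,u_{j-1})\,(\cos\omega_jt,\sin\omega_jt),\qquad\hat\rho=0,
\]
with $u=u(t)$, and with $\hat g_{il}$ the value of the corresponding maximum at $u\circ\hat\zeta$. By \eqref{eq:dilate} and Lemma~\ref{lem:hedge}, $\hat w(t)\in\cP$. Let $w$ solve \eqref{eq:flow} with $w(0)=\hat w(0)$. We remove the rotations by setting
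\[
\xi=e^{-t\Omega}c,\qquad\zeta=\Pi\xi,\qquad\tilde\beta_{ij}=e^{-t\omega_jJ}\beta_{ij}.
\]

\begin{lemma}\label{lem:var}
On $[0,T+1]$ we have $\|c\|\le C$, and the total variations satisfy
$\Var(\xi,v)\le C/\mu_1$ and $\Var(\tilde\beta_{ij})\le C/\mu_j$.
\end{lemma}

\begin{proof}
Let $w^\ast$ have $c=0$, $\beta=0$ and $\rho_i=1$, with each $g_{il}$ one more than its lower bound and $v_i=|\sum_lg_{il}|+1$. Then $\cP$ contains the ball of radius $1/C$ about $w^\ast$, so \eqref{eq:flow} gives $\ip{\nu}{w^\ast-w}\ge\|\nu\|/C$. No frequency enters $\cF(w^\ast)$, so $\|\cF(w^\ast)\|\le C$. Put $Z=\|w-w^\ast\|_\Lambda$. We have $\|c\|\le Z$, and the light coordinates are bounded. By monotonicity,
\[
\tfrac12(Z^2)'=\ip{\nu-\cF(w)}{w-w^\ast}\le-\|\nu\|/C-\ip{\cF(w^\ast)}{w-w^\ast}\le-\|\nu\|/C+C(1+Z).
\]
Integration gives $\sup Z^2\le C(1+\sup Z)$. Hence $Z\le C$, and then $\int_0^{T+1}\|\nu\|\le C$. Finally, \eqref{eq:flow} gives
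\[
\xi'=-\Gamma\xi+\Pi^TE^Tv+e^{-t\Omega}\nu_c,\qquad
\mu_1v'=\rho-\lambda(\Pi c)+\nu_v,\qquad
\mu_j\tilde\beta_{ij}'=e^{-t\omega_jJ}\nu_{\beta_{ij}},
\]
and the norm of each right side has integral at most $C$.
\end{proof}

\subsection{The capital covers the value of the game}

\begin{lemma}\label{lem:value}
For every $i$,
\[
\int_0^T\big[V_i^+(\zeta(t))-v_i(t)\big]_+\,dt\le C\big(\eta+(2/\eta)^p/N\big).
\]
\end{lemma}

\begin{proof}
Since $v_i\ge0$, we may replace $V_i^+$ by $V_i$. For a time $t$ and a play $\sigma$, put
\[
t_\sigma=t+\sum_{j:\,\sigma_j=-1}P_j/2,\qquad
o(t)=\Var\big(\xi,v;[t,t+P_1]\big)+\sum_\sigma\sum_{j\in\cN}\Var\big(\tilde\beta_{ij};[t_\sigma,t_\sigma+P_j]\big).
\]
Note that $3P_1\le1$. By Fubini's theorem, Lemma~\ref{lem:var} and \eqref{eq:scales},
\begin{equation}\label{eq:osc}
\int_0^{T+P_1}o(t)\,dt\le2^pC/N .
\end{equation}

Call $t$ \emph{good} if $t\bmod P_j<\eta P_j$ for all $j\le p$. Since $\eta P_j$ is an integer multiple of $P_{j+1}$, the good times make up a fraction $\eta^p$ of each interval $I_k=[kP_1,(k+1)P_1)$.

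Let $t\le T+P_1$ be good. A shift by $P_l/2$ changes the phase $\omega_jt$ by a multiple of $2\pi$ if $l<j$, and by $\pi$ if $l=j$. The shifts with $l>j$ together change it by at most $2\pi/N^2$. Thus $\|e^{t_\sigma\omega_jJ}-\sigma_jI\|\le4\pi\eta$. Let $\sigma^{<j}$ be $\sigma$ with moves $j,\dots,p$ replaced by $+1$. Then $0\le t_\sigma-t_{\sigma^{<j}}\le P_j$, and in particular $0\le t_\sigma-t\le P_1$. It follows that
\[
\|\Pi c(t_\sigma)-\sigma\circ\zeta(t)\|,\qquad|v_i(t_\sigma)-v_i(t)|,\qquad
\big|(\beta_{ij})_1(t_\sigma)-\sigma_j(\tilde\beta_{ij})_1(t_{\sigma^{<j}})\big|
\]
are all at most $C(\eta+o(t))$. The constraints \eqref{eq:poly} at time $t_\sigma$ now give, for every $\sigma$,
\[
v_i(t)+\sum_{j\in\cN}\sigma_j(\tilde\beta_{ij})_1(t_{\sigma^{<j}})\ \ge\ \psi_i(\sigma\circ\zeta(t))-C(\eta+o(t)).
\]
Take expectations under an optimal strategy for the payoff on the right. Each term of the sum is a fair coin times a function of earlier moves, so it has mean zero. Therefore $V_i(\zeta(t))-v_i(t)\le C(\eta+o(t))$.

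For any $t'\in I_k$ and any good $t\in I_k$, we deduce
\[
\big[V_i(\zeta(t'))-v_i(t')\big]_+\le C\big(\eta+o(t)+\Var(\xi,v;I_k)\big).
\]
Average over the good $t$, integrate over $t'$, and sum over the intervals that meet $[0,T]$. By \eqref{eq:osc} and Lemma~\ref{lem:var}, the result is at most $C(\eta+\eta^{-p}2^p/N+P_1/\mu_1)$.
\end{proof}

\subsection{The flow follows the guide}

Let $\Delta=w-\hat w$. By \eqref{eq:flow} and monotonicity,
\[
\tfrac12\big(\|\Delta\|_\Lambda^2\big)'=\ip{\nu-\cF(w)-\Lambda\hat w'}{\Delta}\le-\ip{\Lambda\hat w'+\cF(\hat w)}{\Delta}.
\]
The blocks of $\Lambda\hat w'+\cF(\hat w)$ are as follows.
\begin{itemize}
\item The $c$-block is $e^{t\Omega}\Pi^T(\hat\zeta'+\Gamma\hat\zeta-E^T\hat v)$, because $E^T\hat v$ is supported on static coordinates.
\item The $v$-block is $\lambda(\hat\zeta)+\mu_1\hat v'$, and $\|\mu_1\hat v'\|\le C/N$.
\item In the $\beta_{ij}$-block the rotation cancels. What remains has norm $\mu_j|dH_{ij}/dt|\le C\mu_j\omega_{j-1}=C/N$.
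\item The $g$-block has norm at most $C\mu_{p+1}\omega_p=C/N$.
\item The $\rho$-block is $\hat v\ge0$, and it is paired with $\Delta_\rho=\rho\ge0$.
\end{itemize}
The light coordinates of $\Delta$ are bounded by $2C_0$, and $\|\zeta-\hat\zeta\|\le\|\Delta\|_\Lambda$. As long as $\|\Delta\|_\Lambda\le1$, inequality \eqref{eq:guide} therefore gives
\begin{align*}
\tfrac12\big(\|\Delta\|_\Lambda^2\big)'
&\le-\ip{\hat\zeta'+\Gamma\hat\zeta-E^T\hat v}{\zeta-\hat\zeta}-\ip{\lambda(\hat\zeta)}{v-\hat v}+C/N\\
&\le\delta(t)+\ip{\lambda(\hat\zeta)}{V^+(\zeta)-v}+C/N .
\end{align*}
Integrate from $\Delta(0)=0$, using $0\le\lambda_i(\hat\zeta)\le C$ and Lemma~\ref{lem:value}. This yields
\[
\|\Delta(t)\|_\Lambda^2\le\eps^2+C\big(\eta+(2/\eta)^p/N\big).
\]
Choose $\eta$, and then $N$, so that the right side is at most $(1.1\eps)^2$. Both have polynomial size. Since $1.1\eps<1$, continuity gives
\begin{equation}\label{eq:follow}
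\|w(t)-\hat w(t)\|_\Lambda\le1.1\,\eps\qquad(0\le t\le T).
\end{equation}
All light masses are at most $1/N$. We also take $N$ large enough that the light part of every point of $\cP$ has $\Lambda$-norm at most $\eps/20$.

\subsection{From the flow to a network}\label{apx:compile}

From now on $C$ may depend on $N$. We pass to the coordinates $\Lambda^{1/2}w$ and keep the names $w$, $\cF$ and $\cP=\{w:Gw\le a\}$. All data remain rational. By (F2), $\|w'\|\le C$, and
\[
w'+\cF(w)+G^T\theta=0,\qquad\theta\ge0,\qquad\ip{\theta}{a-Gw}=0,
\]
where we take the multiplier $\theta(t)$ of least norm, which is measurable in $t$. The interior point $w^\ast$ has slack at least $1/C$ in every constraint, and $\ip{\theta}{a-Gw^\ast}=\ip{G^T\theta}{w-w^\ast}\le C$. Hence $\|\theta\|\le C$ on $[0,T+1]$.

\paragraph{The network}
Introduce slack variables $s$ and multipliers $y$. For $z=(w,s,y)$ define
\[
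F(z)=\big(\cF(w)+\kappa^{-2}G^Ty,\ \ \kappa^{-4}y,\ \ \kappa^{-2}(a-Gw)-\kappa^{-4}s\big).
\]
The new linear terms are skew-symmetric, so the linear part $M$ of $F$ is monotone. Let $\bar z$ be $0$ on the coordinates of $s$ and $R+2$ on all others. Let $X=\{z:z+\bar z\ge0\}$, with projection $P_X$. For $h\|M\|\le1/5$, put $F_h=h(I+2hM^T)F$. In the variable $z+\bar z$, the map $z\mapsto P_X(z-F_h(z))$ has the form \eqref{eq:iter}, with
\[
W=I-hM-2h^2M^TM .
\]
For every $z$,
\[
\|(I-W)z\|^2\le h^2(1+2h\|M\|)^2\|Mz\|^2\le2h^2\|Mz\|^2\le\ip{z}{(I-W)z},
\]
and this is equivalent to $\|2W-I\|\le1$. We order the coordinates so that $\Pi c$ comes first, and we continue to work in the unshifted variable $z$.

A rest point $\zeta^\circ$ lifts to a point $w^\circ\in\cP$. Before rescaling, it has $c=\Pi^T\zeta^\circ$, $v=0$, $\beta=0$ and $\rho=\lambda(\zeta^\circ)$, with each $g_{il}$ at its lower bound. It satisfies $\cF(w^\circ)=0$. So $z^\circ=(w^\circ,\kappa^2(a-Gw^\circ),0)$ is a zero of $F$ in $X$, and hence an equilibrium. For small $\kappa$ it lies within $\eps/10$ of $(\zeta^\circ,0)$. This proves (a).

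\paragraph{An approximate trajectory}
Let $w_\kappa(t)$ and $\theta_\kappa(t)$ be the averages of $w$ and $\theta$ over $[t,t+\kappa]$. For $t\le T$ and small $\kappa$, the point
\[
\hat z(t)=\big(w_\kappa,\ \kappa^2(a-Gw_\kappa),\ \kappa^2\theta_\kappa\big)
\]
lies in $X$. Averaging preserves the affine equation for $w$, and $\|\theta_\kappa'\|\le C/\kappa$. So $F(\hat z)+\hat z'$ differs from $(0,\kappa^{-2}\theta_\kappa,0)$ by at most $C\kappa$. Complementarity and $\|w'\|\le C$ give $\ip{\theta_\kappa}{a-Gw_\kappa}\le C\kappa$. By monotonicity, and because $s\ge0$ on $X$,
\begin{equation}\label{eq:minty}
\ip{F(z)+\hat z'}{z-\hat z}\ge\ip{F(\hat z)+\hat z'}{z-\hat z}\ge-C\kappa
\qquad(z\in X,\ \|z-\hat z\|\le2).
\end{equation}
For small $\kappa$ we also have $\|\hat z(0)-(\hat\zeta(0),0)\|\le\eps/10$. By \eqref{eq:follow} and $\|\hat\zeta(T)-\zeta^\circ\|\le\eps$, we likewise have $\|\hat z(T)-(\zeta^\circ,0)\|\le2.2\eps$.

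\paragraph{The iterates}
Let $C'$ denote constants that may also depend on $\kappa$, but not on $h$. Consider a sequence $z^k\in X$ with $z^0=(\hat\zeta(0),0)$ that has the following two properties for some $0<\bar h\le2h$.
\begin{enumerate}
\item[(i)] The distance from $z^k$ to $z^\circ$ is nonincreasing. In particular $\|F(z^k)\|\le C'$.
\item[(ii)] For all $z\in X$, $\ \|z^{k+1}-z\|\le\|z^k-\bar hF(z^k)-z\|+C'h\bar h$.
\end{enumerate}
Put $d_k=\|z^k-\hat z(k\bar h)\|$. Apply (ii) with $z=\hat z((k+1)\bar h)$ and expand the square, using $\|\hat z'\|\le C$. While $d_k\le1$ and $(k+1)\bar h\le T$, inequality \eqref{eq:minty} gives
\[
d_{k+1}^2\le d_k^2-2\int_{k\bar h}^{(k+1)\bar h}\ip{F(z^k)+\hat z'(t)}{z^k-\hat z(t)}\,dt+C'h\bar h
\le d_k^2+\bar h\,(C\kappa+C'h).
\]
Choose $\kappa$, and then $h$, both of polynomial size, so that $R(C\kappa+C'h)\le(\eps/10)^2$ and $\hat z$ moves at most $\eps/10$ in time $2h$. Then $d_k\le\eps/5$ up to $k=\lfloor T/\bar h\rfloor$. At that step $z^k$ is within $2.5\eps$ of $(\zeta^\circ,0)$, hence within $2.6\eps$ of $z^\circ$. By (i), all later iterates are within $2.6\eps$ of $z^\circ$, and so within $3\eps$ of $(\zeta^\circ,0)$.

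It remains to check (i) and (ii). Forward-backward splitting is $z^{k+1}=P_X(z^k-\alpha F_h(z^k))$, and $\alpha=1$ is the network itself. This map is nonexpansive and fixes $z^\circ$, which gives (i). Since $P_X$ is nonexpansive and fixes $X$, (ii) holds with $\bar h=\alpha h$. This proves (b).

Peaceman-Rachford splitting is $u^{k+1}=(2\mathcal J-I)(2P_X-I)u^k$, with $\mathcal J=(I+\alpha F_h)^{-1}$, $u^0=z^0$ and output $P_Xu^k$. Both reflections are nonexpansive and fix $z^\circ$. The points $z^k=(2P_X-I)u^k$ lie in $X$, because $X$ is a shifted orthant, and they satisfy (i). We have $(2\mathcal J-I)z=z-2\alpha F_h(\mathcal Jz)$ and $\|\mathcal Jz^k-z^k\|\le C'h$, so (ii) holds with $\bar h=2\alpha h$. The output $P_Xu^{k+1}$ is at least as close to $z^\circ$ as $z^k$ is. \qed

\paragraph{Linear programs}
When $\gamma=0$, as in Section~\ref{sec:lossless}, the matrix $M$ is skew-symmetric. The variational inequality for $F$ on $X$ is then the optimality condition of a self-dual linear program. The extragradient method $z^{k+1}=P_X(z^k-hF(P_X(z^k-hF(z^k))))$ converges and satisfies (i) by \cite{korp}, and it satisfies (ii) with $\bar h=h$. So Theorems~\ref{thm:lossless} and~\ref{thm:threshold}(b) also hold for the optimal solution that this method selects.

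\section{Remaining proofs}\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
By (F3) there is an equilibrium of polynomial size, so $D\le2^{\poly(s)}$. The residuals $\|z^k-\mathcal Tz^k\|$ are nonincreasing, and (F1) bounds them by $D\sqrt{2/k}$. Consider the closed polyhedron of points with the same activation pattern as $z^k$. On it $\mathcal T$ is affine, so the minimum of $\|z-\mathcal Tz\|_\infty$ is either $0$ or at least $2^{-\poly(s)}$. For $k\ge2^{\poly(s)}$ it must be $0$. Hoffman's bound then gives an equilibrium within $2^{\poly(s)}D/\sqrt k$ of $z^k$, and by (F1) $z^\infty$ is at least as close to that equilibrium as $z^k$ is. This proves the first claim. For the second, run the iteration with polynomially many bits. The rounding errors at most add up, since $\mathcal T$ is nonexpansive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

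\begin{proof}
(a) Put $F(z)=(I-W)z-b$. The equilibria are the solutions of $z\ge0$, $F(z)\ge0$, $\ip z{F(z)}=0$, and (F3) finds one of them, $z^\star$. For any other equilibrium $z$, the condition $\|2W-I\|\le1$ gives
\[
\|F(z)-F(z^\star)\|^2\le\ip{F(z)-F(z^\star)}{z-z^\star}\le0 .
\]
So the equilibria form the polyhedron $\{z\ge0:F(z)=F(z^\star),\ \ip z{F(z^\star)}=0\}$, onto which we can project $z^0$ by (F3). By (F1), all iterates stay within $D$ of the projection.

(b) We may assume $\eps<1$. Take a language in $\PS$ and a number $r=2^j>2/\eps$. Let $f$ map $j$ strings to their membership vector, identified with an element of $\{1,\dots,r\}$. Apply Theorem~\ref{thm:lossless} with error $\eps/4$. Then $D\le1+\eps/4$, so the assumed algorithm returns a point $z$ with
\[
\|z-\bar z-e_{f(x)}\|\le(1-\eps)(1+\eps/4)+\eps/4\le1-\eps/2 .
\]
For any $z$, the average of $\|z-\bar z-e_i\|^2$ over $i\le r$ is at least $1-1/r$, which exceeds $(1-\eps/2)^2$. An index $i$ that maximizes this distance therefore differs from $f(x)$. Thus every language in $\PS$ is approximable. By (F6), $\PT=\mathsf{NP}$ and $\PS=\Sigma_2^p$, so $\PT=\PS$.

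(c) Here $0\preceq I-W\preceq I$. So $\mathcal T$ is a projected gradient step for the convex function $\Phi(z)=\frac12z^T(I-W)z-b^Tz$, which we shift to have minimum $0$ on the orthant. Let
\[
\mathcal J_n(y)=\argmin_{z\ge0}\ \tfrac12\|z-y\|^2+n\Phi(z).
\]
This is the equilibrium of a monDEQ with $m=1/n$. On the orthant, neither $\mathcal T$ nor $\mathcal J_n$ increases $\Phi$. The standard one-step inequalities \cite{bc}, summed over $n$ steps in the case of $\mathcal T$, give for all $v\ge0$
\begin{align}
\|\mathcal T^nz-v\|^2&\le\|z-v\|^2+2n\big(\Phi(v)-\Phi(\mathcal T^nz)\big),\label{eq:gd}\\
\|\mathcal J_ny-v\|^2&\le\|y-v\|^2+2n\big(\Phi(v)-\Phi(\mathcal J_ny)\big).\label{eq:prox}
\end{align}
Taking $v=y\ge0$ in \eqref{eq:gd} and $v=\mathcal T^nz$ in \eqref{eq:prox} yields
\begin{equation}\label{eq:both}
\|\mathcal T^nz-\mathcal J_ny\|^2\le\|z-y\|^2+2n\big(\Phi(y)-\Phi(\mathcal J_ny)\big).
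\end{equation}

The algorithm applies $\mathcal T$ to $z^0$ a total of $K$ times in phase $0$. In phase $i=1,\dots,i_0$ it applies $\mathcal J_{2^i}$ a total of $K$ times. Let $\Phi_i$ be the value of $\Phi$ at the end of phase $i$. With $v$ the nearest equilibrium, \eqref{eq:gd} and \eqref{eq:prox} give $2K\sum_i2^i\Phi_i\le D^2$. By \eqref{eq:both}, the squared distance from the output to $z^k$, for $k=K(2^{i_0+1}-1)$, is at most
\[
2\sum_{i\ge1}2^i(\Phi_{i-1}-\Phi_i)\le4\sum_{i\ge0}2^i\Phi_i\le2D^2/K .
\]
Take $K=\lceil18/\eps^2\rceil$. By Proposition~\ref{prop:upper}, a polynomial $i_0$ ensures $\|z^k-z^\infty\|\le\eps D/3$. Each step takes polynomial time by (F3). Finally, $D^2$ is known from (a). If $D=0$ we return $z^0$. Otherwise we round after each step to polynomially many bits, which adds at most $\eps D/3$ because all the maps are nonexpansive.
\end{proof}

\end{document}
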